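# The Error of StreamKM++ Compounds: Lower Bounds for Merge-and-Reduce with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

The streaming algorithm StreamKM++ summarizes $n$ points by $m$ weighted points, using $L=\log(n/m)$ levels of $k$-means++ sampling. The standard analysis of such algorithms lets the errors of all levels compound, whereas in practice $m$ is chosen without regard to $n$. We ask whether the compounding actually occurs, and we prove that it does.

First, the approximation ratio of StreamKM++ can be polynomial in $n$. This happens in three dimensions with $m=O(k)$, and with $k=2$ for arbitrarily large $m$. The lower bound holds both with the coreset tree and with exact $k$-means++ sampling. For the latter, it shows that the known upper bound $2^{O(L)}$ is tight up to the constant in the exponent. Second, in every fixed dimension $d$ and for small $\varepsilon$, exact sampling needs $m=\Omega(k(L/\varepsilon)^d)$ to maintain a coreset with expected error $\varepsilon$. This is within a factor $O(\log n)$ of the upper bound.

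Additional Key Words and Phrases: $k$-means, data streams, merge-and-reduce, lower bounds

## 1. INTRODUCTION

A common way to cluster a data stream is to summarize short pieces of it, then to summarize pairs of summaries, and to continue until one summary is left. This merge-and-reduce technique turns an offline summarization method into a streaming algorithm with little memory. In return, every input point passes through logarithmically many lossy steps.

A well-known instance for Euclidean $k$-means clustering is StreamKM++ [Ackermann et al. 2012]. Each of its steps picks $m$ points by the adaptive sampling rule of $k$-means++ [Arthur and Vassilvitskii 2007], or by a faster imitation called the coreset tree. Every other point is then moved to its nearest sample.

Ackermann et al. discuss two ways to choose $m$. The theoretical one divides the precision parameter by the number of levels, so that $m$ grows with the stream. The experimental one is $m=200k$. One might expect the first choice to be too cautious. The steps use independent randomness and never create a new point, so their errors could well cancel. In this article, we show that in the worst case they do not.

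### 1.1. Related Work

Merge-and-reduce goes back to Bentley and Saxe [1980]. Guha et al. [2003] proved that a divide-and-conquer clustering algorithm with $L$ levels loses a factor of at most $2^{O(L)}$. Ailon et al. [2009] obtained $2^{O(L)}\log k$ for a version based on adaptive sampling. For coresets, an error of $\varepsilon$ per level gives a total error of at most $(1+\varepsilon)^L-1$ [Har-Peled and Mazumdar 2004; Zhang et al. 2017]. Other streaming algorithms were designed to avoid these overheads [Charikar et al. 2003; Cohen-Addad et al. 2023]. We know of no earlier proof that repeated adaptive sampling incurs them.

A single run of adaptive sampling is well understood. With $k$ samples, its ratio is $\Theta(\log k)$ [Arthur and Vassilvitskii 2007; Brunsch and Röglin 2013], and the exact value is now known [Reddy 2026]. With $O(k)$ samples, it achieves a constant ratio [Aggarwal et al. 2009; Wei 2016; Kaplan and Naori 2026]. The lower bounds in this line of work do not grow with $n$. Closer in spirit to our work are the hard inputs of Cormode et al. [2021] for the $t$-digest quantile summary.

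### 1.2. Our Contribution

In Theorem 3.1, we construct streams on which StreamKM++ has approximation ratio at least $n^c$ with probability $0.9$, where
$$c=\Omega\big(\min\{1,kd/m\}^{25}\big).$$
In particular, $c$ is an absolute constant for $m=200k$ and $d=3$, provided $k$ is large enough. If the dimension may be as large as $m$, then no size $m=n^{o(1)}$ prevents a polynomial ratio, even for $k=2$.

The construction repeatedly lets light points be absorbed by heavier points that lie farther from the optimal centers. This inflates the cost of the summary until an entire optimal cluster is discarded as negligible. The main difficulty is that each step misbehaves with a probability that does not decrease with $n$. As in fault-tolerant circuits [von Neumann 1956], we therefore alternate working stages with restoring stages.

Theorem 4.1 treats large $m$ in fixed dimension. There we show that the summary of nearly uniform data on a grid drifts in one direction at constant speed. Hence, a per-level precision of order $\varepsilon/L$ is necessary, even for $k=d=1$.

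Our streams are ordered adversarially and our constants are far from practical, so the results do not conflict with the reported experiments. They concern the algorithm as published. Variants that replace the samples by centroids are not covered.

## 2. PRELIMINARIES

### 2.1. Euclidean *k*-Means Clustering and Coresets

Let $\mathrm D(x,C)$ be the Euclidean distance from a point $x$ to a set $C$. For a finite set $A\subset\mathbb R^d$ with weights $w$, let
$$\mathrm{cost}(A,C)=\sum_{x\in A}w(x)\,\mathrm D^2(x,C),$$
and let $\mathrm{cost}_k^*(A)$ be the minimum over all $C$ with $|C|=k$. The *error* of a weighted set $S$ as a summary of $P$ is
$$\mathrm{err}(S,P)=\sup_{|C|=k}\left|\frac{\mathrm{cost}(S,C)}{\mathrm{cost}(P,C)}-1\right|.$$
Thus, $S$ is a $(k,\varepsilon)$-coreset if and only if its error is at most $\varepsilon$.

Moving weight $w$ over distance $s$ costs $ws^2$. By Minkowski's inequality, moves of total cost $\Phi$ change $\sqrt{\mathrm{cost}(\cdot,C)}$ by at most $\sqrt\Phi$. Likewise, successive moves of costs $\Phi_1,\Phi_2,\dots$ amount to a move of cost at most $(\sum_i\sqrt{\Phi_i})^2$.

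For a random variable $X$, we write $\|X\|=(\mathrm E[X^2])^{1/2}$. The standard unit vectors are $e_1,\dots,e_d$, and $\log$ has base 2.

### 2.2. Algorithm StreamKM++

A stream of $n=m2^L$ points is cut into pieces of $m$ points, which form the leaves of a complete binary tree. At each inner node, a *merge* takes the union $A$ of the summaries of the two children, adding the weights of equal points, and draws $m$ samples from $A$.

The first sample is drawn with probability proportional to weight. From then on, each point $x$ has a *representative* among the samples, at some distance $\rho(x)$. The next sample is $x$ with probability proportional to its *rate* $w(x)\rho(x)^2$. There are two variants.

—In the *exact variant*, the representative is a nearest sample.

—In the *tree variant*, the points with a common representative form a *cell*, which is a leaf of the coreset tree. When $q$ is drawn from the cell with representative $c$, the points of this cell that are at least as close to $q$ as to $c$ switch to $q$.

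Sampling ends early if all points have been drawn. In both variants, every point then passes its weight to a nearest point of the sample set $S$ [Ackermann et al. 2012, Sections 3, 4.3, and 5.1]. We call $\Phi=\mathrm{cost}(A,S)$ the *cost of the merge*.

Note that $\rho(x)$ never increases and is at least the distance from $x$ to the current samples. Hence, the total rate is always at least $\Phi$.

Finally, $k$-means++ is run on the summary at the root. The resulting centers lie in the convex hull of this summary.

### 2.3. The Standard Upper Bound

For comparison, we record what the usual analysis gives.

PROPOSITION 2.1. *Let $m\ge 2k$. The exact variant has expected error at most $(1+\gamma)^{2L}-1$ and expected approximation ratio $O((1+\gamma)^{2L}\log(2k))$, where*
$$\gamma=\min\Big\{\sqrt{21},\ O_d\big((k\log(n)/m)^{1/d}\big)\Big\}.$$

PROOF. A merge with input $A$ has expected cost at most $21\,\mathrm{cost}^*_{\lfloor m/2\rfloor}(A)$ [Wei 2016, Corollary 1]. Moreover, $\mathrm{cost}^*_j(A)\le\beta\,\mathrm{cost}_k^*(A)$ whenever $j\ge(9d/\beta)^{d/2}k\lceil\log n+3\rceil$ [Ackermann et al. 2012, Lemma 3.2]. So the expected cost is at most $\gamma^2\mathrm{cost}^*_k(A)$.

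Let $\Psi_i$ be the cost of moving all points of $P$ to their positions after level $i$, divided by $\mathrm{cost}_k^*(P)$. Minkowski's inequality gives
$$\|\sqrt{\Psi_{i+1}}\|\le\|\sqrt{\Psi_i}\|+\gamma\big(1+\|\sqrt{\Psi_i}\|\big).$$
Hence, $1+\|\sqrt{\Psi_L}\|\le(1+\gamma)^L$. The error is at most $(1+\sqrt{\Psi_L})^2-1$. The second bound follows from the $O(\log(2k))$ guarantee of $k$-means++. □

## 3. EXPONENTIAL ACCUMULATION

Our first result shows that the exponential dependence on $L$ is real.

THEOREM 3.1. *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $k\ge2$, $d\ge3$, $m\ge m_0$, and*
$$c=c_0\cdot\min\{1,kd/m\}^{25},\qquad n=m2^L\ge m^{1/c}.$$
*For either variant, there is a stream $P$ of $n$ points in $\mathbb R^d$ such that, with probability at least $0.9$, every set $C$ of centers in the convex hull of the final summary satisfies*
$$\mathrm{cost}(P,C)\ge n^{c}\cdot\mathrm{cost}_k^*(P)>0.$$

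Throughout this section, let
$$M=\min\{\lfloor m/m_0\rfloor,\ (k-1)\lfloor d/3\rfloor\},\qquad K=\lceil m/M\rceil .$$
Then $(K-1)M<m\le KM$, $\,m_0\le K\le m$, and $K=O(\max\{1,m/(kd)\})$. By the choice of $m_0$, we may assume that $K$ exceeds any given absolute constant.

### 3.1. Anchors, Cones, and Rings

Let $k'=\lceil M/\lfloor d/3\rfloor\rceil\le\min\{M,k-1\}$. We place *anchors* at $3^i\Delta e_1$ for $1\le i\le k'$, where $\Delta$ is very large, and attach a total of $M$ *cones* to them.

A cone with anchor $o$ uses three standard unit vectors $e,e',e''$. Cones with the same anchor use disjoint triples, and the first cone of the first anchor has $e=e_1$. For $j\ge0$, *ring $j$* of the cone is the circle
$$\Big\{\,o+r^j\Big(e+\frac{e'\cos\alpha+e''\sin\alpha}{K}\Big):\ \alpha\in[0,2\pi)\Big\},\qquad r=\frac23 .$$
Ring 0 is the *outer* ring, and all others are *inner* rings. Every ring has diameter at most $2/K$.

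A *block* is a merge tree whose leaves are weighted sets. Each leaf consists of the anchors and at most one point per cone. The angles $\alpha$ of these points are independent and uniform, so ties almost surely do not occur.

We first study the *ideal process*, in which every merge begins by sampling the $k'$ anchors and representing each point by its own anchor. In Section 3.4, we enforce this behavior by making the anchors heavy.

Each point is closer to its anchor than to any point of another cone. So cones interact only by competing for the remaining $m-k'$ samples, and weight can leave a cone only toward its anchor. Consequently, the ideal process commutes with

—permuting the cones,

—rotating a single cone about its axis,

—scaling all weights, and

—*shrinking*, which maps ring $j$ to ring $j+1$ in every cone.

A random summary is *symmetric* if its law is invariant under the first two operations. Fix a cone, and let $X$ and $G$ be the weights on its outer ring and on its inner rings, respectively. The *mass* and the *deviation* of a symmetric summary are
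$$\mu=\mathrm E[X]\qquad\text{and}\qquad\delta=\frac{\|X-\mu\|+4\|G\|}{\mu}.$$

### 3.2. Two Properties of Merges

The first property is that an outer ring is unlikely to be missed, whatever the rest of the input looks like.

LEMMA 3.2. *Suppose that the input of a merge has weight $X>0$ on some outer ring and total weight $MZ$ on the cones. Then the probability that no point of this ring is sampled is at most $(1+KX/Z)^{-100}$.*

PROOF. Consider the samples after the anchors. Call a sample $q$ *cheap* if $\rho(q)\le2/K$ when it is drawn, and *expensive* otherwise. Let $Q=\lceil\log_{3/2}K\rceil$. An expensive sample lies on a ring $j<Q$, and its representative does not lie on that ring. We claim that, if there are $J$ cheap samples, then there are at most $Q(M+J)$ expensive ones.

In the exact variant this is clear, since each ring yields at most one expensive sample.

For the tree variant, we first show that the bisector of points $q$ and $c$ on different rings $i<j$ of a cone meets no ring of this cone. Here, $j=\infty$ stands for the anchor. For $x$ on ring $l$, we have
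$$|x-q|^2-|x-c|^2=(r^i-r^j)\Big((1+K^{-2})(r^i+r^j)-\big(2+O(K^{-2})\big)r^l\Big).$$
The possible values of $(1+r^{j-i})/2$ are $5/6,\ 13/18,\ 35/54,\dots$, decreasing to $1/2$. Each differs from every integer power of $r$ by a factor of at least $36/35$. So the expression does not vanish.

Now call a pair of a cell and a ring $j<Q$ *open* if the cell has a point on the ring but its representative is not on the ring. Initially, at most $QM$ pairs are open. An expensive sample splits no ring, so it lowers the number of open pairs by one. A cheap sample raises this number by at most $Q$. This proves the claim.

If the given outer ring is never sampled, sampling does not end early. Hence,
$$J\ge\frac{m-k'-QM}{Q+1}\ge100M .$$
As long as the ring is not sampled, its total rate is at least $X/9$. The total rate of the cheap points is at most $4MZ/K^2$. So the probability that $100M$ cheap samples come first is at most
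$$\Big(1+\frac{K^2X}{36MZ}\Big)^{-100M}\le\Big(1+\frac{KX}{Z}\Big)^{-100}.\qquad\square$$

Call a merge *costly* if its cost is at least $MK^{-18}$. In a costly merge, the total rate never falls below this value. Therefore, if a set $F$ has total rate at most $R$ once the anchors are sampled, a union bound over the $m\le KM$ draws gives
$$\Pr[\text{the merge is costly and samples a point of }F]\le K^{19}R.\tag{1}$$
Thus, costly merges remove light points. The second property is that costly merges are hard to avoid.

LEMMA 3.3. *Consider a tree of at most $4K^2$ merges. Suppose that its inputs include independent symmetric summaries $S_1,\dots,S_s$ with $s\le2K^2$, each of mass $1$ and deviation at most $K^{-23}$. With probability $1-O(1/K)$, all but at most $2K+3$ of the $S_i$ have a costly merge on their path to the root.*

PROOF. In each $S_i$ and each cone, mark a heaviest point of the outer ring, chosen at random in case of ties, provided its weight is at least $1/(8K)$.

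By the inequalities of Chebyshev and Markov, with probability $1-O(1/K)$ every $S_i$ has outer weight at least $1/2$ in at least $3M/4$ cones. At most $M/4$ cones contain more than $4K$ points of $S_i$. So every $S_i$ has at least $M/2$ marked points.

Two marked points on the same ring have independent uniform angles, so they are closer than $K^{-6}$ with probability $O(K^{-5})$. The expected number of such close pairs is $O(Ms^2K^{-5})=O(M/K)$. With probability $1-O(1/K)$, there are fewer than $M$ of them.

Assume both events, and suppose that $2K+4$ of the summaries have no costly merge on their paths. After deleting one point of each close pair, they still contain at least $(K+1)M\ge m+M$ marked points, with pairwise distances at least $K^{-6}$. The root has at most $m$ points, so $M$ of the marked points are moved by at least $K^{-6}/2$. This costs at least $MK^{-13}/32$. On the other hand, Minkowski's inequality bounds this cost by $(4K^2)^2MK^{-18}=16MK^{-14}$, which is a contradiction. □

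### 3.3. Stages

Let $B=2^b$ satisfy $K^2\le B<2K^2$. A *$\theta$-stage* builds a new block from $2B$ independent copies of a given block. It leaves $B$ copies unchanged. The other $B$ copies are shrunk, and the weights on their cones are multiplied by $\theta\ge0$. Each unchanged copy is merged with a shrunk one, and the $B$ resulting *pairs* are merged along a complete binary tree.

LEMMA 3.4. *Let the given block have a symmetric summary with mass $\mu$ and deviation $\delta$, and let $\tau=\delta+\theta\le K^{-23}$. Then the new block has a symmetric summary, whose mass $\mu'$ and deviation $\delta'$ satisfy*

(a) $\delta'\le\delta/2+3\theta+K^{-43}$,

(b) $\mu'\ge B\mu\,(1-\tau K^{-1/2}-K^{-44})$,

(c) $\mu'\ge B\mu\,(1+0.9\,\theta)$ *if $\theta=K^{-24}$ and $\delta\le K^{-32}$.*

The stage multiplies the cost of the input with respect to the anchors by only $B(1+4\theta/9)$. Hence, (c) inflates the summary relative to its input. Stages with $\theta=0$ restore a small deviation by (a), and they lose little mass by (b).

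PROOF. Symmetry is clearly preserved. We scale so that $\mu=1$ and fix a cone. In the two inputs of pair $i$, let $X_i$ be the outer weight and $\Gamma_i$ the total inner weight. Different pairs are independent. With $g=\delta/4+2\theta$, we have
$$\mathrm E[X_i]=1,\qquad\|X_i-1\|\le\delta,\qquad\mathrm E[\Gamma_i]\ge\theta,\qquad\|\Gamma_i\|\le g .$$

Consider a merge $v$ of the stage with $n_v$ pairs in its subtree. Let $X_v$ and $Z_v$ be the quantities of Lemma 3.2 for its input. We say that $v$ *misses* if it samples no point of the outer ring. Put $\Lambda_v=X_v$ in this case and $\Lambda_v=0$ otherwise, and let $\Lambda=\sum_v\Lambda_v$. Weight leaves the outer ring only in a miss. So, if $X'$ and $G'$ are the outer and inner weight at the root, then
$$-\Lambda\le X'-\sum_iX_i\le\sum_i\Gamma_i .\tag{2}$$
The ratio $\|\Lambda_v\|/n_v$ depends only on the level of $v$. Let $\lambda$ be its sum over the $b+1$ levels, so that $\|\Lambda\|\le B\lambda$.

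CLAIM 3.5. *We have $\lambda\le\tau K^{-1/2}+K^{-44}$, and the probability that some merge misses is at most $1/K$.*

PROOF. Let $Y_v=(n_v-X_v)_++(Z_v-n_v)_+$. The weight $X_v$ is at least the sum of the $X_i$ below $v$, minus the losses below $v$. The weight $Z_v$ is at most the average, over all cones, of the sum of $X_i+\Gamma_i$ below $v$. Hence,
$$\|Y_v\|\le n_v(2\delta+g+\lambda)\le n_v(3\tau+\lambda).$$
By Lemma 3.2, the conditional expectation of $\Lambda_v^2$, given the input of $v$, is at most
$$(Z_v/K)^2\,(1+KX_v/Z_v)^{-98}.$$
If $Y_v\le n_v/2$, then $Z_v\le3n_v/2$ and $X_v/Z_v\ge1/3$, so this is at most $n_v^2K^{-90}$. Otherwise, $Z_v\le3Y_v$, so it is at most $(3Y_v/K)^2$. It follows that
$$\lambda\le(b+1)\Big(K^{-45}+\frac{3(3\tau+\lambda)}{K}\Big).$$
Since $b=O(\log K)$, this gives the bound on $\lambda$. By the same case distinction, each of the fewer than $2B$ merges misses with probability at most $(K/3)^{-100}+4(3\tau+\lambda)^2$. □

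CLAIM 3.6. *We have $\|G'\|\le B\,\big(O(K^{-1/2})\,g+\lambda\big)$.*

PROOF. Let $U$ be the set of pairs with no costly merge on their path to the root, including the merge of the pair itself. Let $\mathcal F$ be the event that $|U|>2K+3$ or that some costly merge samples an inner point of our cone.

The rate of an inner point is at most its weight, and the inner weight entering any one level is at most $\sum_i\Gamma_i+\Lambda$. So Lemma 3.3 and Inequality (1) yield
$$\Pr[\mathcal F]\le O(1/K)+(b+1)K^{19}B(g+\lambda)=O(1/K).$$

Outside $\mathcal F$, no costly merge outputs inner weight. Since a merge $v$ increases the inner weight by at most $\Lambda_v$, we then have $G'\le\sum_{i\in U}\Gamma_i+\Lambda$. By the Cauchy–Schwarz inequality, in all cases,
$$G'\le\Big((2K+3)\sum_i\Gamma_i^2\Big)^{1/2}+\mathbf 1_{\mathcal F}\sum_i\Gamma_i+\Lambda .$$
The first term has norm at most $g\sqrt{(2K+3)B}$. For the second, we split $\sum_i\Gamma_i$ into its mean and its fluctuation. By independence, the norm is at most $Bg\sqrt{\Pr[\mathcal F]}+g\sqrt B$. The claim follows from $B\ge K^2$. □

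By Inequality (2), we have $\mu'\ge B(1-\lambda)$, which proves (b). The same inequality shows that $X'$ has standard deviation at most $\delta\sqrt B+B(g+\lambda)$. Together with the two claims, this gives
$$\delta'\le g+O\big(\tau K^{-1/2}+K^{-44}\big),$$
which proves (a).

For (c), we bound the weight that is lost to the anchor. Call the rings $j\ge2$ *deep*. Let $V$ be the deep weight in the inputs of the stage, plus all weight that moves from ring 0 or 1 to a deep ring during the stage.

Consider a merge with deep weight $W$ and with weight $y>0$ on a ring $j\in\{0,1\}$. Weight moves from this ring to a deep ring only if a deep point is sampled and no point of ring $j$ is. Until ring $j$ is sampled, its rate is at least $(2/9)^2y$, while the deep points have rate at most $5(2/9)^2W$. So the probability is at most $5W/y$, and the expected weight that moves is at most $5W$. The inputs have expected deep weight at most $B\delta$. Therefore,
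$$\mathrm E[V]\le11^{b+1}B\delta\le BK^{-25}.$$

If no merge misses, then every point on ring 0 or 1 is closer to an outer sample than to the anchor, and the anchor receives weight at most $V$. In any case, it receives at most $\sum_i\Gamma_i+\Lambda$, by Inequality (2). By conservation of weight and Claim 3.5,
$$\mu'\ge B(1+\theta)-\mathrm E[V]-BgK^{-1/2}-B\lambda-\mathrm E[G']\ge B\big(1+\theta-O(K^{-1/2})\,\theta\big).$$
This proves (c). □

### 3.4. Proof of Theorem 3.1

*Amplification.* We start with a single leaf that has one point of weight 1 on each outer ring. Its deviation is 0. Let $\theta=K^{-24}$. A *phase* consists of one $\theta$-stage followed by $J=\lceil9\log K\rceil$ stages with parameter 0.

Suppose that a phase starts with deviation at most $K^{-32}$. By Lemma 3.4(a), the deviation after the first stage and $i$ further stages is at most $4\theta2^{-i}+2K^{-43}$. Hence, the lemma applies throughout, and the phase ends with deviation at most $K^{-32}$ again.

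By parts (b) and (c), the phase multiplies the mass by at least $B^{J+1}(1+0.8\,\theta)$. It multiplies the cost of the input with respect to the anchors by $B^{J+1}(1+4\theta/9)$. We run $T$ phases and scale the weights so that the final mass is 1. The input of the resulting block then has cost at most
$$2M\,(1+\theta/3)^{-T}.$$

*Losing a cluster.* Let $o$ be the first anchor. We add a leaf with a point $z=o-\zeta e_1$. Its weight $w(z)$ is the smallest positive weight of a cone point in a leaf, and $\zeta>0$ is defined by $w(z)\zeta^2=K^{-21}$. We merge this leaf successively with $2K+4$ independent copies of our block.

By Lemma 3.3, one of these merges is costly with probability $1-O(1/K)$. By Inequality (1), the probability that a costly merge samples $z$ is at most $(2K+4)K^{-2}$. Hence, $z$ is absent from the final summary with probability $1-O(1/K)$.

In that case, the summary lies in a halfspace at distance $\zeta$ from $z$. So centers in its convex hull have cost at least $K^{-21}$. The anchors and $z$ are at most $k$ centers, and they have cost at most $(4K+8)M(1+\theta/3)^{-T}$. The ratio of the two costs is at least
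$$(1+\theta/3)^T\,m^{-23}.\tag{3}$$

*Realization as a stream.* Our merge tree has height $H=O(T\log^2K+K)$. We make it complete by adding leaves that contain only anchors, which does not affect the ideal process. After scaling so that $w(z)=1$, all weights of cone points in leaves are integers of size at most $K^{24T}$.

We replace each leaf by a run of $m2^h$ stream points. The run contains the leaf's points other than the anchors, with multiplicities equal to their weights. The rest of the run is divided as evenly as possible among the anchors. We choose the least $h$ for which each anchor occurs at least $100\cdot2^HMK^{24T}$ times in every run. A run has at most $2M\le m$ distinct points, so the algorithm summarizes it exactly.

Now consider a merge above the runs, and group the points by their anchors. No anchor is the midpoint of two others. So, for large $\Delta$, no bisector of two anchors splits a group. Suppose that all samples so far are anchors and that some anchor is still unsampled. In the limit $\Delta\to\infty$, the next sample comes from a new group and is chosen within this group in proportion to weight. Hence, the first $k'$ samples are the anchors, except with probability $2^{-H}/100+o(1)$.

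By a union bound, for large $\Delta$ the algorithm can be coupled to agree with the ideal process in all merges with probability at least $0.98$. By averaging, we can fix the random angles so that the ratio (3) is attained with probability at least $0.9$.

The stream has length at most $m^22^{O(T\log^2K+K)}$. Since $n\ge m^{1/c}$ and $c_0$ is small, we can choose $T=\Omega(\log(n)/\log^2K)$ and pad the stream with anchors to length $n$. Then
$$(1+\theta/3)^T\ge n^{\Omega(K^{-25})}\ge n^{24c},$$
while $m^{23}\le n^{23c}$. So the ratio (3) is at least $n^c$. □

## 4. LINEAR ACCUMULATION IN FIXED DIMENSION

If $d$ is fixed and $m$ is large, Proposition 2.1 bounds the expected error by $O(L(k\log(n)/m)^{1/d})$. The following theorem shows that the factor $L$ is necessary. We prove it for the exact variant, which is the one analyzed by Ackermann et al. [2012].

THEOREM 4.1. *For every $d\ge1$, there are constants $c_d,C_d>0$ with the following property. For all $k\ge1$, $m\ge C_dk$, and $L\ge2$, there is a stream $P$ of at most $m2^L$ points in $\mathbb R^d$ on which the summary $S$ of the exact variant satisfies*
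$$\mathrm E[\mathrm{err}(S,P)]\ge c_d\cdot\min\Big\{L\,(k/m)^{1/d},\ \frac1{\log^2L}\Big\}.$$

Thus, for $m\ge C_dk$ and $\varepsilon<c_d/\log^2L$, an expected error of at most $\varepsilon$ requires $m=\Omega(k(L/\varepsilon)^d)$. By Proposition 2.1, a size of $O(k(L/\varepsilon)^d\log n)$ suffices. We do not know whether the remaining factor $\log n$ is needed.

### 4.1. Construction of the Stream

In this section, constants in $O(\cdot)$ depend only on $d$. We fix a sufficiently small $p=p(d)>0$ and put $t=0.8\ln(1/p)$. Let $\ell$ be the least even integer with $N=k\ell^d\ge m/(1-p)$. By the choice of $C_d$, we may assume that $\ell$ is large in terms of $p$ and that
$$pN\le N-m\le2pN .$$

The *sites* are the $N$ points of $k$ distant copies of the grid $\{1,\dots,\ell\}^d$. A site that a merge does not sample is a *hole* of this merge. Every merge has at least $pN$ holes. We will show that almost all of them pass their weight one step in direction $e_1$.

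We make two assumptions. First, each merge begins with one sample from each grid, chosen in proportion to weight. Second, ties between nearest samples are broken by a translation-invariant rule under which $x$ prefers $x+e_1$.

Both assumptions hold in a limit of actual inputs. For the first, let the distance between the grids tend to infinity. For the second, replace each grid coordinate $x_i$ by $x_i-\kappa^i(x_i+2\ell^3)^2$ and let $\kappa\to0$. The squared distance from $x$ to $x+z$ becomes
$$\sum_iz_i^2\big(1-\kappa^i(2x_i+z_i+4\ell^3)\big)^2.$$
So a tie between two displacements is decided at the first coordinate in which they differ. The larger absolute value wins, and then the positive sign. There are only finitely many possible streams and runs, so it suffices to prove the bound under the two assumptions.

The stream has $H\le L$ levels. For $0\le j<H$, let $R_j$ be $\lceil\log H\rceil$ times the largest power of 2 that divides $j+1$. Then
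$$W=\sum_{j<H}R_j=O(H\log^2H),\qquad\max\{R_i,\dots,R_j\}\ge\frac{j-i+1}{2}\log H .\tag{4}$$
We choose the largest $H\le L$ with $W\le p^2\ell$. Note that $H\ge2$.

A block of level 0 consists of $m$ points. Each grid contributes a uniformly random subset of $\{1,\dots,\ell-W\}^d$, whose size is fixed in advance as $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$. Each site of this box is present with probability at least $1-3p$.

A block of level $j+1$ consists of two independent blocks of level $j$, each translated by an independent uniform vector in $\{0,\dots,R_j-1\}^d$. The stream is a block of level $H$.

Let $w_j$ be the weight function of the summary of a block of level $j$, divided by $2^j$. Let $\tilde w_j$ be its random translate. Then $w_{j+1}$ results from a merge whose input is the average of two independent copies of $\tilde w_j$.

Let $I_j$ be the set of sites whose coordinates all lie in $(\sum_{i<j}R_i,\ \ell-W]$. Undoing a translation of level $j$ maps $I_{j+1}$ into $I_j$.

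### 4.2. Proof of Theorem 4.1

We begin with bounds that hold for every input of a merge. Let $\eta=\exp(-p\ell/2)$.

LEMMA 4.2. *Consider a merge whose input $v$ has positive weight at most $\ell^d$ in each grid, and let $S$ be its sample set.*

(a) *There is an event $\mathcal E$ of probability at least $1-\eta$ such that, for every set $F$ of sites and every $s>0$,*
$$\Pr[\mathcal E\text{ and }\mathrm D(x,S)\ge s\text{ for all }x\in F]\le\exp(-ts^2v(F)).$$

(b) *For every axis-parallel cube of $R^d$ lattice points, the weight that enters or leaves the cube has norm $O(R^{d-1}/t)$.*

PROOF. After the first $k$ samples, we run the sampling in continuous time with the rates of Section 2.2, and we do not stop it. Let $S_t$ be the set of samples at time $t$, and let $\mathcal E$ be the event $|S_t|\le m$. On $\mathcal E$, we have $S_t\subseteq S$. As long as all of $F$ has distance at least $s$ from the samples, $F$ is hit at rate at least $s^2v(F)$. This gives the inequality in (a).

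To bound the probability of $\mathcal E$, we partition the sites into $N/2$ adjacent pairs. At least $N/22$ pairs have weight at most $2.2$. While neither site of a pair is sampled, their distances to the samples differ by a factor of at most 2. So, when the pair is first hit, the heavier site is chosen with conditional probability at least $1/5$. From then on, the lighter site has rate at most $1.1$.

We realize this choice and the subsequent waiting time by independent variables for each pair. This shows that the number of sites outside $S_t$ dominates a binomial variable of mean at least
$$\frac N{22}\cdot\frac{\exp(-1.1t)}5=\frac{Np^{0.88}}{110}\ge4pN .$$
By a Chernoff bound, this number is at least $2pN\ge N-m$ with probability at least $1-\eta$.

For (b), consider moves of length in $[s,2s)$, for $s=1,2,4,\dots$. Partition the grid into subcubes that have diameter at most $s/2$ and $\Theta(s)$ lattice points per side. Weight that crosses the boundary of the given cube by such a move starts in one of $O((1+R/s)^{d-1})$ subcubes $F$, and all of $F$ has distance at least $s/2$ from $S$. By (a), the contribution of $F$ on $\mathcal E$ has norm at most
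$$v(F)\exp(-ts^2v(F)/8)=O\big(1/(ts^2)\big).$$
Summing over $F$ and $s$ gives the bound. The complement of $\mathcal E$ adds at most $\ell^d\sqrt\eta\le1/t$. □

Next, we show that the random translations keep the weights nearly uniform.

LEMMA 4.3. *For $j<H$ and $x\in I_{j+1}$, we have $\Pr[\tilde w_j(x)<0.9]\le p^{0.6}$.*

PROOF. We first bound the mean. The translation of level $i$ averages the mean weight function over cubes of $R_i^d$ lattice points. These averaging operators commute and do not increase the maximum norm. By Lemma 4.2(b), the mean change caused by one merge, averaged over a cube of $R^d$ points, is $O(1/(tR))$. Without these changes, the mean at $x$ would lie in $[1-3p,1]$. By (4), it follows that
$$\big|\mathrm E[\tilde w_j(x)]-1\big|\le3p+\sum_{i=1}^jO\Big(\frac1{t\,(j-i+1)\log H}\Big)=O(1/t).$$

Now let $a_j=\max_{x\in I_{j+1}}\|\tilde w_j(x)-1\|$. Averaging two independent copies halves the variance. Together with Lemma 4.2(b) for $R=1$, this gives $a_{j+1}\le a_j/\sqrt2+O(1/t)$. Since $a_0\le\sqrt{3p}$, we obtain $a_j=O(1/t)$. Hence,
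$$\Pr[\tilde w_j(x)<0.95]=O(1/t^2).\tag{5}$$

We improve this bound by induction on $j$. Let $i<j$. By Lemma 4.2(a), the independence of the two children, and the induction hypothesis, a site of $I_{i+1}$ is a hole of the merge that produces $w_{i+1}$ with probability at most
$$\big(p^{0.6}+\exp(-0.45t)\big)^2+\eta\le5p^{0.72}.$$

Choose $h$ with $t\le2^h<2t$. We trace $x$ back through $\min\{h,j\}$ levels, undoing the translations. This involves fewer than $2t$ merges, and each of them is independent of the translations above it. So, except with probability $10tp^{0.72}$, none of the traced sites is a hole. In that case, $\tilde w_j(x)$ is at least the average of the values at the bottom of the trace. These values are independent, given the translations above them.

If $j<h$, all these values equal 1, except with probability $6tp$. If $j\ge h$, an average below $0.9$ requires that at least a $1/19$ fraction of the $2^h$ values are below $0.95$. By (5), this has probability at most
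$$\big(2\cdot O(t^{-2})^{1/19}\big)^{2^h}\le p .$$
In both cases, the total probability is at most $p^{0.6}$. □

Now consider any merge, with input $v$ and sample set $S$. Call a hole $x$ *regular* if $v(x)\ge0.45$ and $x+e_1$ is sampled. A regular hole passes its weight to $x+e_1$.

Suppose that $x$ and $x+e_1$ both lie in $I_H$, which holds for all but $O(p^2N)$ sites. By Lemma 4.3 and the independence of the children, $\Pr[v(x)<0.45]\le p^{1.2}$. Using also Lemma 4.2(a), both sites are holes with probability at most
$$\big(2p^{0.6}+\exp(-0.9t)\big)^2+\eta=O(p^{1.2}).$$
Hence, the expected number of irregular holes is $O(p^{1.2}N)$.

Irregular holes may move weight in any direction, but the effect is small. Since $\mathrm D(x,S)\le\mathrm D^2(x,S)$ on the grid, Lemma 4.2(a) gives
$$\Pr[\mathcal E\text{ and }v(x)\mathrm D(x,S)>y]\le\exp(-ty).$$
We split the values at $y=2$. The expected sum of $v(x)\mathrm D(x,S)$ over the irregular holes is then at most
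$$O(p^{1.2}N)+N\exp(-2t)/t+O(\eta\,\ell^{d+1}N)=O(p^{1.2}N).$$
There are at least $pN$ holes. So, in expectation, the merge increases the first moment $\sum_xx_1v(x)$ by at least
$$0.45\,pN-O(p^{1.2}N)\ge0.4\,pN .$$

Let $\Xi_j$ be the first moment of the summary of a block of level $j$, minus that of the block itself, divided by $2^j$. Translations do not change this difference. Hence, $\mathrm E[\Xi_{j+1}]\ge\mathrm E[\Xi_j]+0.4\,pN$, and so $\mathrm E[\Xi_H]\ge0.4\,pNH$.

Finally, let $S$ be the summary of the whole stream $P$. Let $C$ consist of the origins of the $k$ grids, and let $C'=C-\ell e_1$. With all weights divided by $2^H$, we have
$$\big(\mathrm{cost}(S,C')-\mathrm{cost}(P,C')\big)-\big(\mathrm{cost}(S,C)-\mathrm{cost}(P,C)\big)=2\ell\,\Xi_H ,$$
while $\mathrm{cost}(P,C)$ and $\mathrm{cost}(P,C')$ are $O(\ell^2N)$. It follows that
$$\mathrm E[\mathrm{err}(S,P)]=\Omega(pH/\ell),$$
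and some fixed stream attains this bound.

If $H=L$, the bound is $\Omega(pL(k/m)^{1/d})$. Otherwise, the maximality of $H$ and (4) give $H/\ell=\Omega(p^2/\log^2L)$. Since $p$ depends only on $d$, the theorem follows. □
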